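# A Short Proof That Relaxed Complementarity Preserves Good Asymptotic Behavior

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classifications: 90C25, 90C46, 90C48.*

**Abstract**

Consider a lower semicontinuous convex program with a cone constraint, posed in a reflexive Banach space and satisfying the Attouch-Brézis condition. El Maghri and Radi showed that if all its Kuhn-Tucker sequences are minimizing, then so are those in which complementarity holds only in the limit. We prove this by minimizing the objective plus a small multiple of the distance to the current point. No characterization by sublevel sets is needed. Combined with a midpoint inequality, the same argument gives their convergence theorem for the logarithmic penalty method.

## 1 Introduction

Along an unbounded sequence, the subgradients of a convex function may tend to zero while its values stay away from the infimum. Auslender and Crouzeix [2] introduced the asymptotically well behaved functions, for which this never happens. Such functions are characterized by error bounds for their sublevel sets [1, 2], and their relations with conditioning and well-posedness are studied in [9, 10]. El Maghri and Radi [7] carried the notion over to constrained problems. Their main result [7, Theorem 2] says that, in a reflexive space and under the Attouch-Brézis condition, exact and asymptotic complementarity define the same class of functions.

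The only earlier proof of that result known to us is the original one. It rests on the theorem of [1, 2] that good behavior forces an error bound at every level above the infimum. It then projects a non-minimizing subsequence onto a sublevel set and reaches a contradiction.

The aim of this note is a direct proof, in which the error bound theorem is replaced by the fact that a lower semicontinuous convex function attains its minimum on a closed ball of a reflexive space. The whole argument consists of Proposition 1 and Theorem 1. Like the original, it uses the classical Lagrange multiplier rule. That rule is quoted in [7] from [4], and we include a proof for completeness. In Section 4 we recover the convergence result [7, Theorem 4] without computing the subdifferential of the penalty function.

Perturbation by a multiple of the norm is the idea behind the theorems of Brøndsted-Rockafellar [3] and Ekeland [6]. Proposition 1 could be deduced from either, although our proof needs neither. The proposition is an $\varepsilon$-subgradient form of good behavior. As far as we recall, statements of this kind occur in the earlier work [2, 9, 10], and we do not claim it as new. Comparing iterates with a nearby stationary sequence is also a known device (see e.g. [5, Section 3]). Our contribution is the reduction of both theorems of [7] to one inequality, which is then handled by elementary means.

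## 2 Definitions and Preliminaries

Throughout, $X$ is a reflexive Banach space, and $\Gamma_0(X)$ is the set of proper convex lower semicontinuous (l.s.c.) functions $X\to\mathbb R\cup\{+\infty\}$. We use two textbook facts about $h\in\Gamma_0(X)$ (see [11]).

- The function $h$ attains its minimum on any closed ball, since it is weakly l.s.c. and the ball is weakly compact.
- If $z$ minimizes $h+\alpha\|\cdot-a\|$ over $X$, where $\alpha\ge0$, then $d(0,\partial h(z))\le\alpha$. This is the sum rule for subdifferentials with one continuous term.

Given $f\in\Gamma_0(X)$ and a closed convex set $S\subseteq X$, let $f_{|S}$ equal $f$ on $S$ and $+\infty$ elsewhere. A sequence $(x^n)\subset S$ is *stationary* if $d(0,\partial f_{|S}(x^n))\to0$. It is *minimizing* if $f(x^n)\to\inf_S f$, where the infimum may be $-\infty$. We call $f$ *well behaved on $S$* if all stationary sequences are minimizing.

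Let $Y$ be a Banach space ordered by a closed convex cone $Y_+$, so that $y\le y'$ means $y'-y\in Y_+$, and adjoin a greatest element $+\infty$. Write $Y_+^*$ for the cone of those $\mu\in Y^*$ that are nonnegative on $Y_+$. As in [7], fix a proper $Y_+$-convex mapping $G:X\to Y\cup\{+\infty\}$ that is sequentially $Y_+$-l.s.c. This means that whenever $x^k\to x$ and $w\in Y$ satisfies $w\le G(x)$, there are $w^k\to w$ with $w^k\le G(x^k)$. From now on,
$$S=\{x\in X: G(x)\le0\},\qquad \mathcal L(x,\mu)=f(x)+\langle\mu,G(x)\rangle,$$
with $\mathcal L(x,\mu)=+\infty$ for $x\notin\operatorname{dom}G$. Subdifferentials of $\mathcal L$ are taken in $x$.

We call $(x^n)\subset S$ a $(\widetilde{KT})$ *sequence* if there are $\mu^n\in Y_+^*$ such that
$$d(0,\partial\mathcal L(x^n,\mu^n))\to0,\qquad \langle\mu^n,G(x^n)\rangle\to0 .$$
It is a $(KT)$ *sequence* if these multipliers can be chosen with $\langle\mu^n,G(x^n)\rangle=0$ for all $n$. With $C=Y_++G(\operatorname{dom}f\cap\operatorname{dom}G)$, the Attouch-Brézis condition reads
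$$(AB)\qquad Z=\mathbb R_+C\ \text{ is a closed vector subspace of }Y.$$
The class $\mathcal F_S^{AB}$ (resp. $\widetilde{\mathcal F}_S^{AB}$) consists of the functions $f\in\Gamma_0(X)$ that satisfy $(AB)$ and whose $(KT)$ (resp. $(\widetilde{KT})$) sequences are all minimizing.

REMARK 1. If $Y_+=Y$, the only multiplier is $0$ and the two classes coincide trivially. We therefore assume $Y_+\ne Y$. Then the convex set $\operatorname{epi}G=\{(x,y)\in X\times Y:G(x)\le y\}$ is closed, and hence so is $S$. Indeed, if $(x,y)$ is a limit of points of $\operatorname{epi}G$, semicontinuity gives $w\le y$ for every $w\in Y$ with $w\le G(x)$. As $Y_+\neq Y$, this excludes $G(x)=+\infty$, and we may take $w=G(x)$.

Here is the classical multiplier rule [4], with the usual value function argument (cf. [11]).

LEMMA 1. *Let $f\in\Gamma_0(X)$ satisfy $(AB)$ and let $c\in\partial f_{|S}(z)$. Then $c\in\partial\mathcal L(z,\mu)$ for some $\mu\in Y_+^*$ with $\langle\mu,G(z)\rangle=0$.*

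PROOF. Replacing $f$ by $f-c$, we may assume $c=0$. The convex function $v(y)=\inf\{f(x):G(x)\le y\}$ on $Z$ then has $v(0)=f(z)$. Its domain $C$ is convex and contains $0$, so it is absorbing in $Z$. Moreover, $C$ is the union of the sets
$$C_k=\{y\in Y: G(x)\le y\text{ for some }x\text{ with }\|x\|\le k,\ f(x)\le k\},\qquad k\in\mathbb N .$$
These are closed, because balls of $X$ are weakly compact and the epigraphs of $f$ and $G$ are weakly closed. Since $Z=\bigcup_{j,k\ge1}jC_k$, Baire's theorem gives a point $y_0$ interior to some $C_k$ in $Z$. Thus $v\le k$ near $y_0$. As $-ty_0\in C$ for some $t>0$, convexity makes $v$ bounded above near $0$. Being finite at $0$, it has a subgradient $-\mu$ there, and we extend $\mu$ to $Y$ by the Hahn-Banach theorem. For $x\in\operatorname{dom}f\cap\operatorname{dom}G$ and $y\in Y_+$, we obtain
$$f(x)\ge v(G(x)+y)\ge f(z)-\langle\mu,G(x)+y\rangle .$$
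Taking $x=z$ gives $\mu\in Y_+^*$ and $\langle\mu,G(z)\rangle\ge0$, so $\langle\mu,G(z)\rangle=0$ by feasibility. Taking $y=0$ then gives $0\in\partial\mathcal L(z,\mu)$. ∎

Under $(AB)$, every stationary sequence is therefore a $(KT)$ sequence. As observed in [7], this means that
$$f\in\mathcal F_S^{AB}\ \Longrightarrow\ f\text{ is well behaved on }S. \tag{1}$$

## 3 The Case of Relaxed Complementarity

PROPOSITION 1. *Let $f\in\Gamma_0(X)$ be well behaved on $S$. Suppose that $x^n\in S\cap\operatorname{dom}f$ and $0\le\varepsilon_n\to0$ satisfy*
$$f(x)\ge f(x^n)-\varepsilon_n\,(1+\|x-x^n\|)\qquad\text{for all }x\in S. \tag{2}$$
*Then $(x^n)$ is minimizing.*

PROOF. Let $z^n$ minimize $\varphi_n=f_{|S}+2\varepsilon_n\|\cdot-x^n\|$ over the closed unit ball centered at $x^n$. Outside that ball, (2) gives $\varphi_n\ge f(x^n)=\varphi_n(x^n)$, so $z^n$ minimizes $\varphi_n$ over all of $X$. Hence $d(0,\partial f_{|S}(z^n))\le2\varepsilon_n$. Thus $(z^n)$ is stationary, and therefore minimizing. By (2) at $x=z^n$,
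$$\inf_S f\le f(x^n)\le f(z^n)+2\varepsilon_n\longrightarrow\inf_S f. \qquad ∎$$

The main theorem of [7] follows.

THEOREM 1. *With $X$, $Y_+$ and $G$ as in Section 2,*
$$\widetilde{\mathcal F}_S^{AB}=\mathcal F_S^{AB}.$$

PROOF. Every $(KT)$ sequence is a $(\widetilde{KT})$ sequence, which gives the inclusion $\subseteq$. Conversely, let $f\in\mathcal F_S^{AB}$ and let $(x^n)$ be a $(\widetilde{KT})$ sequence with multipliers $\mu^n$. After dropping finitely many terms, choose $c^n\in\partial\mathcal L(x^n,\mu^n)$ with $\|c^n\|\to0$. Then $f(x^n)$ is finite and, for all $x\in S$,
$$f(x)\ge\mathcal L(x,\mu^n)\ge f(x^n)+\langle\mu^n,G(x^n)\rangle+\langle c^n,x-x^n\rangle .$$
So (2) holds with $\varepsilon_n=|\langle\mu^n,G(x^n)\rangle|+\|c^n\|\to0$. By (1) and Proposition 1, $(x^n)$ is minimizing. ∎

REMARK 2. Reflexivity can be removed at the price of Ekeland's principle [6]. We may assume $\varepsilon_n>0$, and (2) gives $\varphi_n(x^n)\le\inf_X\varphi_n+\varepsilon_n$. The principle then provides $z^n$ with $\|z^n-x^n\|\le1$ that minimizes $\varphi_n+\varepsilon_n\|\cdot-z^n\|$. Hence $d(0,\partial f_{|S}(z^n))\le3\varepsilon_n$, and the proof of Proposition 1 ends as before. The statement of Lemma 1 holds for every Banach space $X$ by [4], so Theorem 1 does too.

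## 4 Interior Penalty Method

The oriented distance $\Delta(y)=d(y,-Y_+)-d(y,Y\setminus(-Y_+))$ of [8] is convex and nondecreasing for the order of $Y$, and $\Delta(y)\le0$ exactly when $y\le0$. Put $g=\Delta\circ G$, with $g=+\infty$ outside $\operatorname{dom}G$. Then $g$ is convex and $S=\{g\le0\}$. For positive numbers $r_n\to0$, the penalty functions of [7] are
$$f_n(x)=\begin{cases}f(x)-r_n\ln(-g(x))&\text{if }g(x)<0,\\ +\infty&\text{otherwise.}\end{cases}$$
The next statement is [7, Theorem 4].

THEOREM 2. *If $f\in\mathcal F_S^{AB}$ and $d(0,\partial f_n(x^n))\to0$, then $f(x^n)\to\inf_S f$.*

PROOF. After dropping finitely many terms, choose $c^n\in\partial f_n(x^n)$ with $\|c^n\|\to0$. In particular, $f(x^n)$ is finite and $g(x^n)<0$. Let $x\in S\cap\operatorname{dom}f$ and $m=(x+x^n)/2$. Convexity gives $g(m)\le g(x^n)/2<0$, and so
$$\tfrac12\langle c^n,x-x^n\rangle\le f_n(m)-f_n(x^n)\le\tfrac12\big(f(x)-f(x^n)\big)+r_n\ln2 .$$
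Thus (2) holds with $\varepsilon_n=\|c^n\|+2r_n\ln2\to0$. The conclusion follows from (1) and Proposition 1. ∎
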